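# CONSISTENT JOINT SCREENING WITHOUT EXHAUSTIVE SEARCH IN HIGH-DIMENSIONAL BINARY CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variables that affect a binary response only in groups of size $r$ are usually sought by examining all groups, at a cost of order $p^r$. We show that this cost can be avoided without independence among the $p$ predictors and without heredity. Suppose that the class probability is an unknown monotone Lipschitz transform of a sum of nonparametric effects of order at most $r$, with $r\ge2$ fixed. Suppose also that no active variable can be replaced, up to a known margin, by a set of other variables of a specified size. For fixed effects, our procedure recovers the active set exactly from $O(\log p)$ observations in $O(p^{0.8r})$ operations, or $O(p^{1.6})$ for pairs. The exponent does not depend on the signal strength. With no distributional assumption, the same method nearly attains the risk of the best decision tree of depth $r$. Conversely, if the size of the replacing sets is bounded independently of the margin, the strong exponential time hypothesis rules out any signal-independent exponent below $r$. The results rely on fast matrix multiplication and are theoretical.

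*Key words and phrases:* Binary classification, boosting, computational complexity, consistency, joint effect, variable screening.

## 1. Introduction

Screening methods for a binary response owe much of their appeal to a cost that is linear in the number $p$ of candidate variables. Examples are the $t$-test filter of Fan and Fan (2008) and the Kolmogorov filter of Mai and Zou (2013). Such methods overlook variables that matter only in combination. Jiang et al. (2022) addressed this with a consistent nonparametric filter for pairs. They noted that their filter evaluates $\binom p2$ statistics, regarded this cost as unavoidable for other methods too, and left higher orders for future work. This raises a basic question: must consistent nonparametric screening for effects of order $r$ take time of order $p^r$?

Existing shortcuts are of three kinds. The first assumes that a joint effect leaves a trace of lower order, through heredity (Hao and Zhang (2014)) or through conditional variances (Jiang and Liu (2014); Fan et al. (2015)). The second searches directly for the most strongly associated pair (Thanei, Meinshausen and Shah (2018); Alman, Chan and Williams (2016)). Its running time is subquadratic, but the exponent tends to two as the signal or the gap weakens. Rubinstein (2018) showed that this is unavoidable under the strong exponential time hypothesis (SETH).

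The third kind comes from learning theory. Following Mossel, O'Donnell and Servedio (2004), Valiant (2015) showed that a noisy function of $r$ out of $p$ *independent fair bits* can be learned in time $p^{\omega r/3+\epsilon}$. Here $\omega<2.372$ is the exponent of matrix multiplication (Vassilevska Williams et al. (2024)). Karppa, Kaski and Kohonen (2018) and Alman (2019) obtained the exponent $2\omega/3$ for pairs. These exponents do not depend on the signal. However, the methods identify the true group only when it stands far above nearly all the others.

Dependence destroys this separation. Let half of the predictors be copies of one hidden fair bit, and half be copies of a second, independent one. Flip each copy independently with probability $0.1$. Take $Z_1$ and $Z_2$ from different halves, and let $Y=I(Z_1\ne Z_2)$. Only two variables are active, and none has a marginal effect. Yet $p^2/4$ pairs are associated with $Y$, all with comparable strength. Even listing the associated pairs takes quadratic time. We therefore take the set of active variables as the target.

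Our starting point is that the true group need not be found directly. Any group whose association with the current residual is at least a fixed power of the signal improves the fit, and such a group can be found quickly. The fit can improve only a bounded number of times. When it stops, it must contain every variable for which the others cannot substitute. This gives three results.

1. For every distribution, a sparse fit that leaves no sizeable residual effect of order $r$ can be computed with exponent arbitrarily close to $\omega r/3$ (Theorem 1).
2. Under an order-$r$ structure with unknown link and a non-replaceability condition, the active set can be recovered exactly with the same exponent (Theorem 2). When the effects are of comparable size, an exponent below $r$ is available at nearly the minimax sample size.
3. Under SETH, identifiability with a fixed margin is not enough for such a saving (Theorem 3).

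To our knowledge, no signal-independent exponent below $r$ was previously known for these tasks under general dependence, even for binary predictors.

Several ingredients are borrowed. The search routine adapts Valiant (2015), Karppa, Kaski and Kohonen (2018) and Alman (2019); its relaxed goal is of the type studied by Ahle et al. (2016). Boosting a very weak search appears in Kalai, Mansour and Verbin (2008), who used it to learn general parities in time $2^{O(p/\log p)}$. Our treatment of the link follows work on calibrated predictors (Gopalan et al. (2023); Gollakota et al. (2023)). The lower bound adapts the reduction of Karthik, Laekhanukit and Manurangsi (2019).

Section 2 develops the fit, and Section 3 turns it into a consistent screening procedure. Section 4 gives the lower bound, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2. Fitting Joint Effects Without Enumeration

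We observe independent copies of $(Z,Y)\in R^p\times\{0,1\}$, and write $\eta(Z)=\Pr(Y=1\mid Z)$. The predictors may be continuous, discrete or mixed. Fix an integer $r\ge2$. For $A\subset\{1,\dots,p\}$, let $\mathcal D(A)$ consist of the constant $1$ and the functions
$$\phi(z)=\prod_{l=1}^r I(z_{j_l}\le t_l),\qquad j_l\in A,\quad t_l\in(-\infty,\infty].$$
Put $\mathcal D=\mathcal D(\{1,\dots,p\})$. A function has *variation at most $V$ on $A$* if it is a finite sum $\sum_k c_k\phi_k$ with $\phi_k\in\mathcal D(A)$ and $\sum_k|c_k|\le V$.

A fixed parameter $\gamma>0$ trades observations for time. Define
$$\theta=\theta(\gamma)=\min\left\{1-\frac{\gamma}{11(1+\gamma)},\ \frac{\omega+1/\gamma}{3}\right\}.\tag{2.1}$$
Then $\theta<1$ for every $\gamma>0$, $\theta(40)<0.8$, and $\theta\to\omega/3$ as $\gamma\to\infty$.

Throughout, $\epsilon>0$ is arbitrarily small and fixed. Constants, including those implied by $O(\cdot)$, may depend on $r$, $\gamma$ and $\epsilon$. Upper bounds on time count arithmetic operations and comparisons.

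### 2.1. Weak search

Given vectors $w,x_1,\dots,x_q\in[-1,1]^n$, define the score of a tuple $\mathbf j\in\{1,\dots,q\}^r$ by
$$c_{\mathbf j}=\frac1n\sum_{i=1}^n w(i)\prod_{l=1}^r x_{j_l}(i).$$

**Proposition 1.** *Let $\delta,\beta\in(0,1/2]$ and $\tau=\delta^{1+\gamma}$. There is a randomized algorithm that returns either nothing or a tuple with $|c_{\mathbf j}|\ge\tau$. If $\max_{\mathbf j}|c_{\mathbf j}|\ge\delta$, it returns a tuple with probability at least $1-\beta$. It takes $O\{q^{\theta r+\epsilon}n\delta^{-4}\log(1/\beta)\}$ operations.*

The number of large scores is unrestricted, and the returned tuple may be far from the best one.

### 2.2. The residual fit

Choose $\delta,\alpha\in(0,1/2]$ and a bound $v\ge\operatorname{Var}\eta(Z)$. The choice $v=1/4$ is always valid. For a sufficiently large constant $C_0$, set
$$\tau=\delta^{1+\gamma},\qquad J=\lceil4v/\tau^2\rceil+2,\qquad n=\lceil C_0\tau^{-2}\log(pJ/\alpha)\rceil.\tag{2.2}$$
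Take $J+1$ disjoint batches of $n$ observations. Start with the constant function $h$ equal to the mean of $Y$ in the first batch. Then carry out at most $J$ rounds, each on a new batch.

(a) For a function $\phi$, let $\hat c(\phi)$ be the batch mean of $\{Y-h(Z)\}\phi(Z)$.

(b) Find one candidate by maximizing $|\hat c(\phi)|$ over the functions $\phi=I(h\le t)$.

(c) Seek a second candidate in $\mathcal D$ by Proposition 1, with $\beta=\alpha/(2J)$. Here $w$ is the vector of residuals. The $q=pn$ vectors are the evaluations of $I(z_j\le t)$, with $t$ a value of $Z_j$ in the batch.

(d) If neither candidate has $|\hat c(\phi)|\ge\tau$, stop. Otherwise take one that does, and replace $h$ by $h+(\tau/2)\operatorname{sign}\{\hat c(\phi)\}\phi$, truncated to $[0,1]$.

Below, $E$ averages over a new observation with the fitted functions held fixed.

**Theorem 1.** *Let $(Z,Y)$ have any distribution with $\operatorname{Var}\eta(Z)\le v$. The residual fit uses $N=(J+1)n$ observations and $O(p^{\theta r+\epsilon}N^{C})$ operations, for a constant $C$. Its output $h$ depends on at most $rJ$ variables. With probability at least $1-\alpha$,*
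$$\bigl|E[\{Y-h(Z)\}\phi(Z)]\bigr|\le2\delta\quad\text{for all }\phi\in\mathcal D\text{ and all }\phi=I(h\le t),\ t\in R.\tag{2.3}$$

**Corollary 1.** *If (2.3) holds, then every classifier $g:R^p\to\{0,1\}$ of variation at most $V$ satisfies*
$$\Pr[Y\ne I\{h(Z)>1/2\}]\le\Pr\{Y\ne g(Z)\}+(4V+8)\delta.$$
*One may take $V=3^r$ for all axis-parallel decision trees of depth $r$, and hence for all functions of $r$ binary predictors.*

In the language of learning theory, depth-$r$ trees and $r$-juntas are agnostically and improperly learnable under every distribution. The time is $p^{\omega r/3+\epsilon}$ multiplied by a polynomial in the reciprocal of the excess risk.

## 3. Variable Screening

### 3.1. The procedure

Let $S$ be the set of active variables. The procedure uses two numbers $V$ and $\rho$, with $0<\rho\le\min(V,1)$.

**Assumption 1.** *$\eta(Z)=G\{f(Z_S)\}$ almost surely, where $G:R\to[0,1]$ is nondecreasing and 1-Lipschitz. Moreover, $E|f-f_0|\le(\rho/40)^2$ for some $f_0$ of variation at most $V$ on $S$.*

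None of $G$, $f$ and $|S|$ needs to be known. If $f$ is a sum of integrable functions of at most $r$ variables each, the assumption holds for some finite $V$. When $|S|\le r$, we may take $f=\eta$, so no model is imposed.

**Assumption 2.** *For every $j\in S$, every set $A$ of at most $m$ variables with $j\notin A$, and every measurable $g$,*
$$E|\eta(Z)-g(Z_A)|\ge\rho.$$

This is the only condition involving the inactive variables, and it allows strong dependence. It holds for every $m$ in the example of Section 1, with $\rho=0.1$.

It also covers factor models. Suppose that $Z_j=W_j+\xi_j$, with $\xi_j$ independent of $W_j$ and the other predictors. Let $Z'$ be $Z$ with $\xi_j$ redrawn. By the triangle inequality, the left side is then at least $E|\eta(Z)-\eta(Z')|/2$.

Set
$$\delta=\frac{\rho^2}{1600V},\qquad v=\min(1/4,\,3V^2),\qquad m=rJ,\tag{3.1}$$
with $\tau$, $J$ and $n$ as in (2.2). The *residual filter* has three steps.

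1. Compute the residual fit $h$. Let $T$ be the set of variables appearing in it.
2. Take $J+1$ new batches. For each $j\in T$, compute from them a residual fit $h_{-j}$ using only the variables in $T\setminus\{j\}$. In step (c), search this small set exhaustively.
3. Take one more batch. Let $\hat S$ consist of those $j\in T$ for which the batch mean of $|h-h_{-j}|$ exceeds $\rho/2$.

The last two steps form a leave-one-covariate-out comparison, in the spirit of Lei et al. (2018).

### 3.2. Consistency

**Theorem 2.** *Under Assumptions 1 and 2, with $m$ as in (3.1),*
$$\Pr(\hat S=S)\ge1-\alpha.$$
*The residual filter uses $N=(2J+3)n$ observations and $O(p^{\theta r+\epsilon}N^C)$ operations. With $\bar V=\min(V,1)$,*
$$N=O\left\{\bar V^2\Bigl(\frac V{\rho^2}\Bigr)^{4+4\gamma}\log\frac{pV}{\alpha\rho^2}\right\},\qquad m=O\left\{\bar V^2\Bigl(\frac V{\rho^2}\Bigr)^{2+2\gamma}\right\}.$$

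Thus $\alpha$ bounds the probability of any false positive or false negative. For fixed $V$, $\rho$ and $\alpha$, we have $N=O(\log p)$ and $m=O(1)$. More generally, the exponent of $p$ is unaffected whenever $V/\rho^2$ and $\log(1/\alpha)$ are $p^{o(1)}$. This allows vanishing signals and a growing active set.

In the ultrahigh-dimensional regime of Jiang et al. (2022), $V$ need not be known.

**Corollary 2.** *Let $N$ observations be available and $p=\lfloor\exp(N^\zeta)\rfloor$, with $0<\zeta<1$. Suppose that the law of $(Z_S,Y)$ is fixed and*
$$\eta(Z)=G\Bigl\{\sum_{A\subset S,\ |A|\le r}f_A(Z_A)\Bigr\},$$
*where $G:R\to[0,1]$ is nondecreasing and Lipschitz and the $f_A$ are integrable. Take $V=\log N$ and $\alpha=1/p$. Suppose that Assumption 2 holds with a known constant $\rho$ and with the $m$ of (3.1), which is polylogarithmic in $N$. Then $\Pr(\hat S=S)\to1$, and the filter takes $O(p^{\theta r+\epsilon})$ operations.*

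With $r=2$ and $\gamma=40$, the cost is $O(p^{1.6})$. This case includes the logistic interaction models in Examples 6–8 of Jiang et al. (2022).

**Remark 1.** Suppose that $V=O(\rho)$, $\rho\ge1/p$ and $\alpha$ is fixed. Then $N=O(\rho^{-2-4\gamma}\log p)$, which is within a factor of order $\rho^{-4\gamma}$ of the minimax sample size.

To see this, let $Z$ be uniform on $\{0,1\}^p$ and $\eta=1/2+\rho\prod_{j\in S}(2Z_j-1)$, with $|S|=r$ and $\rho\le1/2$. Both assumptions hold, with $V=3^r\rho$ and any $m$. The Kullback–Leibler divergence from the model $\eta\equiv1/2$ is at most $4\rho^2$ per observation. By Fano's inequality, success with probability $2/3$ requires
$$4N\rho^2+\log2\ge\tfrac23\log\tbinom pr.$$
Since $\theta(\gamma)<1$ for every $\gamma>0$, an arbitrarily small power of $1/\rho$ in the sample size buys a polynomial saving in time.

**Remark 2.** The model in Remark 1 is the noisy parity problem with independent bits. The best signal-independent exponent we know of for that special case is $\omega r/3$. Theorem 2 approaches it under general dependence.

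## 4. When Enumeration Is Unavoidable

If $|S|=r$ is known and computation is free, Assumption 2 is needed only with $m=r$, since all sets of size $r$ can be compared. In Theorem 2, $m$ grows as $\rho$ decreases. We now show that some such growth is necessary for a fast procedure.

We use the randomized form of SETH. It states that for every $\epsilon>0$ there is a $k$ for which no bounded-error algorithm decides $k$-SAT on $d$ variables in time $O(2^{(1-\epsilon)d})$.

**Theorem 3.** *Assume SETH. Fix integers $m\ge r\ge2$ and $\epsilon\in(0,1)$. There is a constant $\rho>0$ for which no randomized algorithm has both of the following properties, whatever its sample size.*

*(i) It runs in time $O(p^{r-\epsilon})$.*

*(ii) It returns, with probability at least $2/3$, a set of at most $p^{1-\epsilon}$ variables containing $S$, whenever $Z\in\{0,1\}^p$, $|S|=r$, $Y=\max_{j\in S}Z_j$, and Assumption 2 holds with $(m,\rho)$.*

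These models are noiseless and satisfy Assumption 1 with $V=2$. Thus even sure screening can require nearly exhaustive search when the active set beats all its competitors of bounded size by a fixed margin.

## 5. Discussion

Neither heredity nor independence is needed to screen for joint effects faster than by enumeration. What matters is whether an active variable can be imitated by a moderately large set of other variables. Theorem 2 gives a fast procedure when it cannot. Theorem 3 shows that, under SETH, excluding only sets of a fixed size is insufficient.

Fast matrix multiplication has large constants, and the power of $V/\rho^2$ in the sample size is large when $\theta$ is near $\omega/3$. We therefore make no claim about practical speed, and report no numerical study. We also do not prove that $\omega r/3$ is optimal. Any improvement of Proposition 1 would carry over to Theorems 1 and 2. It remains open whether the factor $\rho^{-4\gamma}$ in Remark 1 can be removed, and how fast $m$ must grow.

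## Supplementary Material

### S1. Proof of Proposition 1

Put $M=q^r$. For each position $l=1,\dots,r$, partition $\{1,\dots,q\}$ into groups whose sizes are specified below. A *block* is a product $g_1\times\dots\times g_r$ of groups. Let $B$ be the largest size of a block. Call a block *quiet* if all its tuples have $|c_{\mathbf j}|<\tau$.

Put $\Lambda=2^{r+4}\sqrt B$. Let $t$ be the least integer with $(\delta/\tau)^{2t}\ge\Lambda$, and let $b=\lceil\Lambda\delta^{-2t}\rceil$. Then $t=O(\log 2M)$ and $\delta^{-2t}\le\Lambda^{1/\gamma}\delta^{-2}$. Hence
$$b^2=O(B^{1+1/\gamma}\delta^{-4}).\tag{S.1}$$

*One trial.* Draw two independent lists $L_1,L_2$, each of $b$ independent uniform elements of $\{1,\dots,n\}^t$. For $s=(i_1,\dots,i_t)$, write $x^s=x(i_1)\cdots x(i_t)$. Define
$$Q_{k,\mathbf j}=\frac1b\sum_{s\in L_k}w^s\prod_{l=1}^r x_{j_l}^s,\qquad k=1,2.$$
For each $\mathbf j$, these two variables are independent, with mean $c_{\mathbf j}^t$ and variance at most $1/b$. Draw independent uniform signs $\xi_{l,j}$, and assign to each block the sum
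$$U=\sum_{\mathbf j\in\text{block}}\Bigl(\prod_{l=1}^r\xi_{l,j_l}\Bigr)Q_{1,\mathbf j}Q_{2,\mathbf j}.$$
Say that the block *fires* if $|U|\ge\delta^{2t}/4$.

The sign products of distinct tuples are orthonormal. For a quiet block, this gives
$$EU^2\le B(\tau^{2t}+1/b)^2\le4B\delta^{4t}/\Lambda^2.$$
Such a block fires with probability at most $64B/\Lambda^2\le2^{-r-3}$.

Now let the block contain a tuple $\mathbf j^*$ with $|c_{\mathbf j^*}|\ge\delta$. By Chebyshev's inequality, $|Q_{k,\mathbf j^*}|\ge\delta^t/2$ for both $k$ with probability at least $1-8/\Lambda\ge1/2$.

Condition on the lists and on all signs except $\xi_{1,j_1^*},\dots,\xi_{r,j_r^*}$. Every other tuple misses at least one of these $r$ signs. Hence the average of $U\prod_l\xi_{l,j_l^*}$ over their $2^r$ values equals $Q_{1,\mathbf j^*}Q_{2,\mathbf j^*}$. At least one of these values therefore gives $|U|\ge|Q_{1,\mathbf j^*}Q_{2,\mathbf j^*}|$. The block fires with probability at least $2^{-r-1}$, whatever its other scores are.

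*The algorithm.* Run $\lceil C\log(M/\beta)\rceil$ independent trials. Flag each block that fires in at least a fraction $2^{-r-2}$ of them. If any block is flagged, compute all the scores in one flagged block, and return a tuple with $|c_{\mathbf j}|\ge\tau$ if it has one.

By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\beta$: no quiet block is flagged, and every block containing a score of magnitude at least $\delta$ is flagged. This proves correctness. The final scan costs $O(Bn)$.

*Cost of a trial.* Computing the numbers $w^s$ and $x_j^s$ costs $O(qbt)$. For each group $g$ in position $l$, put
$$F_l(g;s,s')=\sum_{j\in g}\xi_{l,j}x_j^sx_j^{s'}.$$
With $r_1=\lceil r/2\rceil$ and $r_2=\lfloor r/2\rfloor$, we have
$$U=\frac1{b^2}\sum_{(s,s')\in L_1\times L_2}\Bigl\{w^sw^{s'}\prod_{l\le r_1}F_l(g_l;s,s')\Bigr\}\Bigl\{\prod_{l>r_1}F_l(g_l;s,s')\Bigr\}.$$
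Thus all the sums $U$ are the entries of one matrix product with inner dimension $b^2$. Note that $r/3\le r_2\le r_1\le2r/3$. We consider two choices of groups.

(A) For each position in half $k$, use $\lceil q^{r/(3r_k)}\rceil\le q$ groups of nearly equal size. Both outer dimensions and $B$ are then $O(M^{1/3})$. Put $H=M^{1/(3\gamma)}\delta^{-4}$. By (S.1), $b^2=O(M^{1/3}H)$. The product splits into $O(H)$ square products of order $M^{1/3}$, at total cost $O(M^{\omega/3+\epsilon}H)$. Forming its two factors from the $F_l$ costs $O(M^{2/3}H)$.

If $r\ge3$, direct evaluation of the $F_l$ costs $O(qb^2)=O(M^{2/3}H)$. If $r=2$, there are $O(M^{1/3})$ groups, each of size $O(M^{1/6})$. For each group, the array $F_l(g;\cdot,\cdot)$ is the product of a $b\times|g|$ matrix and a $|g|\times b$ matrix. It splits into $O(H)$ square products of order $M^{1/6}$. The total is $O(M^{1/3+\omega/6+\epsilon}H)$.

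Since $\omega\ge2$, every cost in this case is $O(M^{(\omega+1/\gamma)/3+\epsilon}\delta^{-4})$.

(B) Put $a=\gamma/\{11(1+\gamma)\}$, and use $\lceil q^{1-a}\rceil$ nearly equal groups in every position. Then $B=O(M^a)$ and $b^2=O(M^{1/11}\delta^{-4})$. The smaller outer dimension $K$ satisfies $K\ge M^{(1-a)/3}\ge M^{10/33}$, so $K^{0.3}\ge M^{1/11}$.

A $K\times K^{0.3}$ matrix and a $K^{0.3}\times K$ matrix can be multiplied in $O(K^{2+\epsilon})$ operations (Le Gall (2012)). The output has $O(M^{1-a})$ entries, so tiling gives cost $O(M^{1-a+\epsilon}\delta^{-4})$. Forming the $F_l$ and the two factors directly costs $O(M^{2/3}b^2)$, which is smaller.

Taking the better choice and rescaling $\epsilon$ proves the proposition. ∎

### S2. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Consider one round, and condition on all earlier batches and random choices, so that $h$ is fixed. Write
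$$c(\phi)=E\{(Y-h)\phi\}=E\{(\eta-h)\phi\}.$$

For fixed $j_1,\dots,j_r$, the corresponding members of $\mathcal D$ are indicators of a class of VC dimension at most $r$. The same is true of the functions $I(h\le t)$. Since $|Y-h|\le1$, the maximal inequality for VC classes bounds the expectation of $\sup|\hat c-c|$ over each class by $C\sqrt{r/n}$ (van der Vaart and Wellner (1996)). By the bounded differences inequality, the supremum exceeds this bound by more than $u$ with probability at most $e^{-nu^2/2}$.

Take a union bound over the $p^r+1$ classes and the $J$ rounds, and apply Hoeffding's inequality to the first batch. If $C_0$ is large, then with probability at least $1-\alpha/2$:

- $|\hat c-c|\le\tau/2$ on all these classes in all rounds;
- the initial constant is within $\tau/2$ of $EY$.

With probability at least $1-\alpha/2$, no call to Proposition 1 fails. Work on the intersection of these events.

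Let $\Phi=E(\eta-h)^2$. Initially $\Phi\le v+\tau^2/4$. At an update, $\operatorname{sign}\{\hat c(\phi)\}c(\phi)\ge\tau/2$. Truncation to $[0,1]$ cannot increase $|\eta-h|$. Hence the new value of $\Phi$ is at most
$$\Phi-\tau\operatorname{sign}\{\hat c(\phi)\}c(\phi)+\tau^2/4\le\Phi-\tau^2/4.$$
Since $J\tau^2/4>v+\tau^2/4$, the fit stops at step (d) in some round.

On the batch of that round, every $\phi\in\mathcal D$ either vanishes or agrees with a product of $r$ of the $q$ vectors. The search returned nothing, so $|\hat c|<\delta$ on $\mathcal D$. Also $|\hat c|<\tau\le\delta$ on the functions $I(h\le t)$. Adding the deviation $\tau/2$ gives (2.3).

Each update introduces at most $r$ variables, and $h$ can be evaluated at a point in $O(J)$ operations. The time bound follows from Proposition 1, because $q=pn$ and each of $J$, $1/\delta$ and $\log(1/\beta)$ is $O(N)$. ∎

**Proof of Corollary 1.** The risk of $g$ is
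$$EY+E\{g(1-2h)\}-2E\{g(Y-h)\}.$$
The classifier $\hat g=1-I(h\le1/2)$ minimizes the middle term. By (2.3), the last term has magnitude at most $4V\delta$ for $g$, and at most $8\delta$ for $\hat g$. This gives the inequality.

In a complete tree of depth $r$, a leaf reached by $k$ branches of the form $z_j>t$ has an indicator of variation at most $2^k$. Summing over the leaves gives $\sum_k\binom rk2^k=3^r$. ∎

### S3. Proofs of Theorem 2 and Corollary 2

**Lemma S.1.** *Let Assumption 1 hold, with $\delta$ and $v$ as in (3.1). Then $\operatorname{Var}\eta\le v$. Suppose further that $h:R^p\to[0,1]$ satisfies $|E\{(\eta-h)\phi\}|\le2\delta$ for all $\phi\in\mathcal D(S)$ and all $\phi=I(h\le t)$. Then $E|\eta-h|\le\rho/10$.*

**Proof.** Put $e=(\rho/40)^2$, $a_-=G(-V)$ and $a_+=G(V)$. Let $\bar f$ be $f$ truncated to $[-V,V]$. Let $\bar\eta$ and $\bar h$ be $\eta$ and $h$ truncated to $[a_-,a_+]$. Then $\bar\eta=G(\bar f)$. Since $|f_0|\le V$,
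$$E|\bar f-f_0|\le e,\qquad E|\eta-\bar\eta|\le E|f-\bar f|\le e.\tag{S.2}$$
Hence $\operatorname{Var}\eta\le E\{\eta-G(0)\}^2\le2V^2+2e\le3V^2$. Also $\operatorname{Var}\eta\le1/4$, which proves the first claim.

Define $\psi(x)=\min\{u\in[-V,V]:G(u)=x\}$ for $x\in[a_-,a_+]$. Set $\psi(x)=-V$ for $x<a_-$ and $\psi(x)=V$ for $x>a_+$. Then $\psi$ is nondecreasing and $G\{\psi(h)\}=\bar h$. We claim that, pointwise,
$$(\bar\eta-\bar h)^2\le(\eta-h)\{\bar f-\psi(h)\}.\tag{S.3}$$

If $\bar\eta\ne\bar h$, both factors on the right have the sign of $\bar\eta-\bar h$ and at least its magnitude. This is because truncation and $G$ are nondecreasing and 1-Lipschitz. If $\bar\eta=\bar h$ and $\eta>h$, then $\eta>a_+$ or $h<a_-$. Accordingly $\bar f=V$ or $\psi(h)=-V$, and the right side is nonnegative. The case $\eta<h$ is symmetric, and the case $\eta=h$ is trivial. This proves (S.3).

Next,
$$\psi(h)=V-\int_{-V}^VI\{\psi(h)\le u\}\,du.$$
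Each indicator here has the form $I(h\le t)$ or $I(h<t)$, and the hypothesis extends to the latter by taking limits. Thus $|E\{(\eta-h)\psi(h)\}|\le6V\delta$. Also $|E\{(\eta-h)f_0\}|\le2V\delta$. By (S.2) and (S.3),
$$E(\bar\eta-\bar h)^2\le8V\delta+e=(3\rho/40)^2.$$

Finally, the hypothesis applied to $I(h>a_+)=1-I(h\le a_+)$ and to $I(h<a_-)$ gives
$$E(h-a_+)_+\le4\delta+E(\eta-a_+)_+,\qquad E(a_--h)_+\le2\delta+E(a_--\eta)_+.$$
So $E|h-\bar h|\le6\delta+e$. Both $\delta$ and $e$ are at most $\rho/1600$. Therefore
$$E|\eta-h|\le e+3\rho/40+6\delta+e\le\rho/10.\qquad∎$$

**Proof of Theorem 2.** By Lemma S.1, $v$ is a valid variance bound. Since $m=rJ$, enlarging $C_0$ and the constant in the number of trials makes the failure probability in Theorem 1 at most $\alpha/(3m)$.

Outside such an event, Lemma S.1 gives $E|\eta-h|\le\rho/10$. The function $h$ depends only on $Z_T$, and $|T|\le m$. Assumption 2 therefore forces $S\subset T$.

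Condition on Step 1. The proof of Theorem 1 applies to each fit in Step 2, with $\mathcal D(T\setminus\{j\})$ in place of $\mathcal D$. All these fits succeed outside an event of probability at most $\alpha/3$. There are then two cases.

- If $j\in T\setminus S$, then $\mathcal D(S)\subset\mathcal D(T\setminus\{j\})$. Lemma S.1 applies to $h_{-j}$, so $E|h-h_{-j}|\le\rho/5$.
- If $j\in S$, then Assumption 2 gives $E|\eta-h_{-j}|\ge\rho$. So $E|h-h_{-j}|\ge9\rho/10$.

Since $\tau\le\rho$, Hoeffding's inequality shows that all the means in Step 3 are within $\rho/10$ of their expectations, outside an event of probability at most $\alpha/3$. Hence $\hat S=S$ with probability at least $1-\alpha$.

Steps 2 and 3 involve at most $m=O(N)$ variables and cost $O(N^C)$. Because $v\ge\tau^2$, we have $J=O(v/\tau^2)$. Substituting (3.1) into (2.2) gives the stated orders of $N$ and $m$. ∎

**Proof of Corollary 2.** Rescale the $f_A$ so that $G$ is 1-Lipschitz. Finite linear combinations of indicators of lower orthants are dense in $L^1$ of any Borel probability measure on $R^{|A|}$. Hence Assumption 1 holds with a finite variation bound that does not depend on $N$. It therefore holds with $V=\log N$ for large $N$.

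Theorem 2 requires $O\{N^\zeta(\log N)^C\}$ observations, which is eventually at most $N$. Finally, $N^C=p^{o(1)}$. ∎

### S4. Proof of Theorem 3

The argument combines the algebraic verification of Rubinstein (2018) and Karthik, Laekhanukit and Manurangsi (2019) with the covering gadget of Feige (1998). We use two published facts.

*Fact 1* (Williams (2005); see Vassilevska Williams (2018)). Consider $r$ lists, each of $\nu$ vectors in $\{0,1\}^d$. Call a tuple with one vector from each list *orthogonal* if its coordinatewise product is zero. Under SETH, for every $\epsilon'>0$ there is a $c$ such that, for $d=\lceil c\log\nu\rceil$, no randomized algorithm decides whether an orthogonal tuple exists in time $O(\nu^{r-\epsilon'})$.

*Fact 2* (algebraic-geometric codes; Shum et al. (2001), in the form used by Karthik, Laekhanukit and Manurangsi (2019)). There are constants $b_0$ and $\kappa_0$, depending only on $r$, with the following property. Let $\kappa\ge\kappa_0$ be prime and $\mathbb F=\mathbb F_{\kappa^2}$. For all large $k$, there is a linear map $\mathcal E:\mathbb F^k\to\mathbb F^L$, with $L\le b_0k$ and computable in polynomial time, such that:

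- the first $k$ coordinates of $\mathcal E(u)$ equal $u$;
- every nonzero linear combination of coordinatewise products of $r$ codewords is nonzero in at least $L/2$ positions.

Take $c$ from Fact 1 with $\epsilon'=\epsilon/3$. We show that an algorithm with properties (i) and (ii), for a suitable constant $\rho$, would contradict Fact 1.

*Step 1: isolating one tuple.* Process the lists in turn. For each list, choose a rate uniformly from $\{2^{-i}:1\le i\le\lceil\log_2\nu\rceil+1\}$, and retain each vector independently at that rate.

Suppose that $a\ge1$ vectors of this list belong to an orthogonal tuple of the current lists. One of the rates lies in $(1/(4a),1/(2a)]$. At that rate, exactly one of these $a$ vectors survives with probability at least $1/8$. Hence, if an orthogonal tuple exists, exactly one remains at the end with probability at least $(C\log\nu)^{-r}$. Call it $\mathbf u^*=(u_1^*,\dots,u_r^*)$.

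*Step 2: encoding.* Fix a large integer $K\ge\kappa_0$ and a prime $\kappa\in(K,2K]$. Pad each vector $u$ with zeros, and cut it into pieces $u^1,\dots,u^K$ of length $k=\lceil d/K\rceil$. For a tuple $\mathbf u$, define
$$W(\mathbf u)=\sum_{t=1}^K\prod_{i=1}^r\mathcal E(u_i^t)\in\mathbb F^L,$$
with coordinatewise products.

The first $k$ coordinates of $W(\mathbf u)$ are counts between $0$ and $K<\kappa$. They all vanish in $\mathbb F$ exactly when $\mathbf u$ is orthogonal. By Fact 2, for every other surviving tuple $\mathbf u$, the words $W(\mathbf u)$ and $W(\mathbf u^*)$ agree in at most half of their positions.

Choose $K$ large enough that
$$|\mathbb F^L|\le(2K)^{2b_0\lceil d/K\rceil}=O(\nu^{\epsilon/2}).$$

*Step 3: a distribution for each word $W\in\mathbb F^L$.* There are $p=r\nu$ variables $Z_{i,u}$, one for each vector $u$ in list $i$. Variables of deleted vectors are identically zero. Let $Y$ be a fair bit. If $Y=0$, set $Z=0$. If $Y=1$, generate $Z$ as follows.

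Fix $\ell$ with $m^r2^{-\ell}\le1/2$. Draw independent uniform positions $x_1,\dots,x_\ell\in\{1,\dots,L\}$. The *label* of $u$ is the array
$$\bigl(\mathcal E(u^t)_{x_s}\bigr)_{t\le K,\ s\le\ell}\in\Sigma=\mathbb F^{K\ell}.$$
Call $\mathbf a=(a_1,\dots,a_r)\in\Sigma^r$ *admissible* if
$$\sum_{t=1}^K\prod_{i=1}^ra_i(t,s)=W_{x_s}\quad\text{for all }s\le\ell.$$
For each admissible $\mathbf a$, draw an independent uniform index $\pi(\mathbf a)\in\{1,\dots,r\}$. For a surviving $u$ in list $i$, set $Z_{i,u}=1$ exactly when some admissible $\mathbf a$ has $\pi(\mathbf a)=i$ and $a_i$ equal to the label of $u$.

The size of $\Sigma$ does not depend on $\nu$. Hence any entry of any observation can be generated on demand in polylogarithmic time.

*Step 4: checking the conditions in (ii).* Suppose that isolation succeeded and $W=W(\mathbf u^*)$. Put $S=\{(i,u_i^*):i\le r\}$. The labels of $\mathbf u^*$ always form an admissible tuple. So $Y=\max_{j\in S}Z_j$, and $\eta=Y$.

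Let $A$ have at most $m$ variables and omit a member of $S$. Its surviving vectors form at most $m^r$ tuples, none equal to $\mathbf u^*$. Given $Y=1$, the labels of each such tuple are admissible with probability at most $2^{-\ell}$. With probability at least $1/2$, none of them is admissible.

On that event, each admissible $\mathbf a$ has an index $i$ for which $a_i$ is not the label of any surviving $(i,u)\in A$. With probability at least $r^{-|\Sigma|^r}$, the map $\pi$ selects such an index for every admissible $\mathbf a$, and then $Z_A=0$. Therefore
$$\Pr(Z_A=0\mid Y=1)\ge2\rho,\qquad\text{where }\rho=r^{-|\Sigma|^r}/4.$$
For every function $g$, it follows that
$$E|\eta-g(Z_A)|\ge\tfrac12|g(0)|+\rho|1-g(0)|\ge\rho.$$
This is Assumption 2, with $\rho$ depending only on $r$, $m$ and $\epsilon$.

*Step 5: the contradiction.* Repeat Step 1 a total of $O\{(\log\nu)^r\}$ times. For each repetition and each $W\in\mathbb F^L$, run the supposed algorithm, stopping it at its time bound. If it returns at most $p^{1-\epsilon}$ variables, test all tuples among them for orthogonality.

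This never reports a false solution, and it finds an existing one with probability bounded away from zero. A constant number of repetitions raises that probability to $2/3$. The total time is
$$\nu^{\epsilon/2}\bigl(\nu^{r-\epsilon}+\nu^{(1-\epsilon)r}\bigr)(\log\nu)^{O(1)}=O(\nu^{r-\epsilon/3}),$$
which contradicts Fact 1. ∎
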